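# Sharp residual bounds for the projection method for a possibly unsolvable system of generalized relaxed cocoercive variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke and Ma proved that a projection method for a system of generalized relaxed cocoercive variational inequalities converges, assuming that the system has a solution. We drop this assumption and ask how far from solvable the system can be on a bounded closed convex set $C$. The method still converges. The residual of its limit is controlled by two constants $\varepsilon\le\theta<1$ attached to each self-mapping $g$ of $C$ in the system: $g$ is $(1-\varepsilon)$-strongly monotone and $I-g$ is $\theta$-Lipschitz continuous. Put $\omega=\min\{\theta,\sqrt\varepsilon\}$.

In an infinite-dimensional Hilbert space, the worst residual has order $\omega\operatorname{diam}C$. In $\mathbb R^n$, $n\ge2$, it has order
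$$\omega^{\frac m{m+1}}\varepsilon^{\frac1{m+1}}\operatorname{diam}C,\qquad m=\lfloor n/2\rfloor,$$
provided that $C$ contains a ball of radius comparable to its diameter and that either $\theta\le2\sqrt\varepsilon$ or $C$ is a union of such balls. The constants do not depend on $n$. Under analogous hypotheses, we find the sharp stability exponent $2/(m+2)$ for the surjectivity of noncontractive self-mappings of convex bodies.

**MSC:** 47J20; 47H05; 65K15; 52A20

**Keywords:** relaxed cocoercive self-mappings; projection methods; unsolvable systems; residual bounds; recurrence

## 1 Introduction

Projection methods for systems of two variational inequalities were developed by Verma [1, 2] and extended by many authors; see [3–6]. Convergence theorems in this area often postulate a solution. In this paper, we examine what happens to the theorem of Ke and Ma [6] when that postulate is removed.

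Let $H$ be a real Hilbert space with closed unit ball $B$. Let $C\subset H$ be closed and convex with diameter $0<D<\infty$, metric projection $P_C$ and normal cones $N_C(x)$. Given $T_i:C\times C\to H$, $f_i:C\to H$, $g_i:C\to C$ and $\lambda,\mu>0$, the problem in [6] is to find $(x,y)\in C\times C$ with
$$\begin{cases}\langle\lambda T_1(y,x)+g_1(x)-f_1(y),\,z-g_1(x)\rangle\ge0,&\forall z\in C,\\ \langle\mu T_2(x,y)+g_2(y)-f_2(x),\,z-g_2(y)\rangle\ge0,&\forall z\in C.\end{cases}\tag{1.1}$$
The Lipschitz condition in [6, Definition 2.3] makes $T_i$ independent of its second variable (compare [7]). We may therefore put $Q_1=P_C(f_1-\lambda T_1)$ and $Q_2=P_C(f_2-\mu T_2)$. Problem (1.1) then says that the *residuals*
$$R_1(x,y)=\|g_1(x)-Q_1(y)\|,\qquad R_2(x,y)=\|g_2(y)-Q_2(x)\|\tag{1.2}$$
both vanish. The method of [6] reads
$$\begin{cases}x_{k+1}=P_C\big(x_k-a_k(g_1(x_k)-Q_1(y_k))\big),&k\ge0,\\ y_k=(1-b_k)x_k+b_kP_C\big(y_k-g_2(y_k)+Q_2(x_k)\big),&k\ge1.\end{cases}\tag{1.3}$$

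The mappings $g_i$ send $C$ into $C$, but need not send it onto $C$. For instance, there is no solution if $C=[0,1]$, $g_1(x)=x/2$ and $Q_1\equiv1$. This raises the following question.

*What does (1.3) compute when there is no solution, and how large can the residuals be?*

For a relaxed $(\eta,\rho)$-cocoercive and $\beta$-Lipschitz continuous mapping $g:C\to C$, set
$$\varepsilon=1-\rho+\eta\beta^2,\qquad \theta=\sqrt{\beta^2-1+2\varepsilon},\qquad \omega=\min\{\theta,\sqrt\varepsilon\}.\tag{1.4}$$
The number $\theta$ is the constant required to be less than one in [6]. For $n\ge2$, we always write
$$m=\lfloor n/2\rfloor,\qquad \Phi_n=\omega^{\frac m{m+1}}\varepsilon^{\frac1{m+1}}.$$
We show that (1.3) converges whether or not (1.1) is solvable. Each residual of the limit has the following bounds, in terms of the constants of the corresponding $g_i$.

(1) In every Hilbert space it is at most $3D\omega$. This order is sharp in infinite dimensions.

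(2) In $\mathbb R^n$ it is at most $48D\theta^{1-1/n}\varepsilon^{1/n}$, whatever the shape of $C$.

(3) In $\mathbb R^n$ it is at most $c(r)D\Phi_n$ if $C$ contains a ball of radius $rD$ and $\theta\le2\sqrt\varepsilon$. The same bound holds for all $\theta<1$ if $C$ is a union of balls of radius $rD$.

(4) For all $n\ge2$ and $0<\varepsilon\le\theta<1$, there is a system in which *every* pair $(x,y)$ has $R_1(x,y)\ge D\Phi_n/1920$. Its set $C$ is a union of balls of radius $D/4$.

Statements (3) and (4) are the main result. When $\theta$ is comparable to $\sqrt\varepsilon$, they give the orders $\varepsilon^{3/4}$ in dimensions 2 and 3, $\varepsilon^{2/3}$ in dimensions 4 and 5, and $\varepsilon^{5/8}$ in dimensions 6 and 7.

The closest classical result is the theorem of Freudenthal and Hurewicz [8] that a noncontractive self-mapping of a compact metric space is a surjective isometry. Uniform versions of its distance-preserving part are studied in [9]. For a self-mapping of a convex body that multiplies all distances by at least $1-\varepsilon$, comparison of volumes shows that the image is $O(\varepsilon^{1/n})$-dense. Under the hypotheses of Corollary 3.2, we replace $1/n$ by the optimal exponent $2/(m+2)$. We know of no earlier occurrence of these exponents.

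Several ingredients have familiar sources. Lemma 2.3 is a rigidity estimate in the tradition of John [10] and of Alestalo, Trotsenko and Väisälä [11]. The proof of (2) is a first-variation argument of Kneser–Poulsen type; see [12]. The examples use invariant convex hulls of orbits, as in [13], and averaging of Minkowski–Hlawka type. The exponent in (3) comes from applying Kac's lemma [14] to express the identity approximately as a convex combination of positive powers of a rotation.

## 2 Preliminaries

We first fix the terminology and then establish the tools needed in Section 3.

**Definition 2.1** A mapping $g:C\to C$ is of *type $(\varepsilon,\theta)$* if $\theta<1$ and there are $\eta,\rho,\beta>0$ satisfying (1.4) such that, for all $x,y\in C$,
$$\langle gx-gy,x-y\rangle\ge-\eta\|gx-gy\|^2+\rho\|x-y\|^2,\qquad \|gx-gy\|\le\beta\|x-y\|.$$

Such a mapping satisfies
$$\langle gx-gy,x-y\rangle\ge(1-\varepsilon)\|x-y\|^2,\qquad \|(x-gx)-(y-gy)\|\le\theta\|x-y\|.\tag{2.1}$$
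Since $2(1-\varepsilon)=1+\beta^2-\theta^2>0$, we have $0<1-\varepsilon\le\beta$. Since $g$ cannot increase the diameter of $C$, we have $\varepsilon\ge0$. Finally, $\theta^2-\varepsilon^2=\beta^2-(1-\varepsilon)^2\ge0$. Hence
$$0\le\omega^2\le\varepsilon\le\omega\le\theta<1.\tag{2.2}$$

**Definition 2.2** The *covering defect* and the *normal defect* of $g:C\to C$ are
$$d(g)=\sup_{w\in C}\operatorname{dist}(w,g(C)),\qquad \nu(g)=\sup\{\langle x-gx,u\rangle:x\in C,\ u\in N_C(x),\ \|u\|\le1\}.$$

**Definition 2.3** Problem (1.1) satisfies *condition (H)* if $g_i$ is of type $(\varepsilon_i,\theta_i)$, $Q_i$ is $L_i$-Lipschitz continuous with $L_i>0$, and
$$L_1L_2<(1-\theta_1)(1-\theta_2).$$

The hypotheses on the mappings in [6, Theorem 3.1] imply (H). Our $\theta_1,\theta_2,L_1,L_2$ are the numbers denoted there by $\theta_2$, $\theta_5$, $\theta_1+\theta_3$, $\theta_4+\theta_6$.

**Lemma 2.1** [14, 15] *Consider an invertible measure-preserving transformation of a probability space and a set $E$ of positive measure. The first return time to $E$ is finite almost everywhere on $E$, and its integral over $E$ is at most $1$. The first return map preserves the restriction of the measure to $E$.*

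In a suitable orthonormal basis, every $U\in SO(n)$ is a direct sum of $m$ plane rotations and, when $n$ is odd, the identity on a line. We take the angles in $[-\pi,\pi]$.

**Lemma 2.2** *Let $n\ge2$ and $0<\alpha\le1$.*

(1) *Suppose that the angles of $U\in SO(n)$ have absolute value at most $\sigma$, where $0<\sigma\le\alpha$. Then there is a probability distribution $(p_k)_{k\ge1}$ with*
$$p_1\ge\frac12,\qquad \sum_kkp_k\le\Big(\frac\pi\alpha\Big)^m,\qquad \Big\|\sum_kp_kU^k-I\Big\|\le5\sigma\alpha.$$

(2) *For every $U\in O(n)$, there is a probability distribution $(p_k)_{k\ge1}$ with*
$$\sum_kkp_k\le2\Big(\frac\pi\alpha\Big)^m,\qquad \Big\|\sum_kp_kU^k-I\Big\|\le2\alpha^2.$$

*Proof* (1) Let $\varphi\in\mathbb R^m$ be the vector of angles. We may assume that $\varphi\ne0$. Put $J=\alpha/\sigma\ge1$ and
$$E=[-\alpha,\alpha]^m+\{t\varphi:|t|\le J\}\subset[-2\alpha,2\alpha]^m.$$
This convex set embeds in the torus $(\mathbb R/2\pi\mathbb Z)^m$, and its normalized measure is at least $(\alpha/\pi)^m$.

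Let $\xi$ be uniform on $E$. Under translation by $\varphi$, let $k(\xi)$ be its first return time and $\xi'\in E$ its return point. Put $v=\xi'-\xi\in\mathbb R^m$, and let $(p_k)$ be the distribution of $k(\xi)$. Lemma 2.1 gives
$$\sum_kkp_k\le(\pi/\alpha)^m,\qquad \mathbb Ev=0.$$

Every line parallel to $\varphi$ that meets $E$ meets it in a segment of length at least $2J\|\varphi\|$. By Fubini's theorem, $\xi+\varphi\in E$ with probability at least $1-1/(2J)$. On this event, $k(\xi)=1$ and $v=\varphi$. In all cases, $|v_j|\le4\alpha$. Therefore $p_1\ge1/2$ and
$$\mathbb Ev_j^2\le\sigma^2+\frac{16\alpha^2}{2J}\le9\sigma\alpha.$$
Since $v_j\equiv k(\xi)\varphi_j\pmod{2\pi}$,
$$\Big|\sum_kp_ke^{ik\varphi_j}-1\Big|=\big|\mathbb E(e^{iv_j}-1-iv_j)\big|\le\frac12\mathbb Ev_j^2.\tag{2.3}$$
Taking the maximum over $j$ proves (1).

(2) Apply the same construction to $U^2\in SO(n)$ with $E=[-\alpha,\alpha]^m$, and let $(p_k)$ be the distribution of $2k(\xi)$. Now $|v_j|\le2\alpha$, so the estimate in (2.3) gives the claim. □

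**Lemma 2.3** *Let $C\subset\mathbb R^n$, $n\ge2$, have diameter $1$ and centroid $0$. Write $C=K+sB$, where $K$ is compact and convex and contains a ball of radius $r/2>0$. Let $0<\varepsilon<1$, and let $g:C\to C$ be continuous with*
$$\|gx-gy\|\ge(1-\varepsilon)\|x-y\|,\qquad\forall x,y\in C.\tag{2.4}$$
*Assume that either $s=0$ and $g$ is $(1+\varepsilon)$-Lipschitz continuous, or $s=r/2$. Then there are $U\in O(n)$ and $\delta\in[\varepsilon,c^n\varepsilon]$, with $c$ depending only on $r$, such that*
$$\sup_{x\in K}\|gx-Ux\|\le\delta,\qquad UK\subset K+2\delta B,\qquad g(K)+(1-\varepsilon)sB\subset g(C).\tag{2.5}$$

*Proof* Here $O(\varepsilon)$ denotes a quantity bounded by $c^n\varepsilon$, where $c$ depends only on $r$ and may change from line to line. Note that $C\subset B$. We begin with the first assertion in (2.5). It holds with $U=I$ if $\varepsilon>1/(4n)$, so assume that $\varepsilon\le1/(4n)$.

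Let $X,Y$ be independent and uniform on $C$, and put $\Sigma=\mathbb EXX^{\mathsf T}$. Integration over the inscribed ball gives $\Sigma\ge(r/2)^{n+2}I/(n+2)$.

By (2.4), the inverse of $g$ is $(1-\varepsilon)^{-1}$-Lipschitz continuous on $g(C)$. Thus, for every Borel function $\chi\ge0$ on $C$,
$$\mathbb E\chi(gX)\le(1-\varepsilon)^{-n}\,\mathbb E\chi(X).\tag{2.6}$$
Taking $\chi=1+\langle\cdot,e\rangle$ for unit vectors $e$ shows that $\bar g=\mathbb E\,gX$ satisfies $\|\bar g\|\le2n\varepsilon$.

Put $q(x,y)=\|gx-gy\|^2-\|x-y\|^2$. Then $q\ge-2\varepsilon$, while two applications of (2.6) give $\mathbb Eq(X,Y)\le4n\varepsilon$. Hence $\mathbb E|q(X,Y)|\le8n\varepsilon$. If $s=0$, we also have $|q|\le3\varepsilon$ everywhere.

Define
$$L=\mathbb E[(gY)Y^{\mathsf T}]\Sigma^{-1},\qquad w(x)=-\tfrac12\Sigma^{-1}\big(\mathbb E[q(x,Y)Y]-\mathbb E[q(X,Y)Y]\big).$$
Expanding $q$ and using $\mathbb EX=\mathbb EY=0$, we obtain
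$$L^{\mathsf T}(gx-\bar g)=x+w(x).\tag{2.7}$$
Here $\mathbb E\|w(X)\|=O(\varepsilon)$, and $\sup\|w\|=O(\varepsilon)$ if $s=0$.

Put $x=X$ in (2.7), multiply on the right by $X^{\mathsf T}\Sigma^{-1}$ and take expectations. This gives $L^{\mathsf T}L=I+O(\varepsilon)$. By polar decomposition, $L=U+O(\varepsilon)$ for some $U\in O(n)$. It follows from (2.7) that $h(x)=U^{\mathsf T}gx-x$ satisfies
$$\|h(x)\|\le\|w(x)\|+O(\varepsilon).$$
This proves the first assertion when $s=0$. In both cases, it gives $\mathbb E\|h(X)\|=O(\varepsilon)$.

Now let $s=r/2$. Suppose that $x\in K$ and $h(x)=te$, with $\|e\|=1$ and $0<t\le s/4$. Every point $z$ of the ball $x+\frac34se+\frac14sB$ belongs to $C$ and satisfies $\|z-x\|\le s$ and $\langle z-x,e\rangle\ge s/2$. Hence
$$\|z-x\|-\|z-x-te\|\ge\frac{ts-t^2}{2s}\ge\frac{3t}8.$$
On the other hand, (2.4) gives $\|z-x-te\|\ge(1-\varepsilon)\|z-x\|-\|h(z)\|$. Thus $\|h\|\ge3t/8-\varepsilon$ on a set of probability at least $(s/4)^n$, and so $t=O(\varepsilon)$.

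We also have $\min_K\|h\|=O(\varepsilon)$, because $K$ has probability at least $(r/2)^n$. Consequently, for some $M\le c^n$, the function $\|h\|$ on $K$ takes a value at most $M\varepsilon$ and no value in $(M\varepsilon,s/4]$. If $M\varepsilon<s/4$, connectedness gives $\|h\|\le M\varepsilon$ on $K$. Otherwise, $\|h\|\le2\le8M\varepsilon/s$. This proves the first assertion, and we may take $\delta\ge\varepsilon$.

The third assertion is trivial if $s=0$. Let $s>0$ and $x\in K$. By invariance of domain, the image of the open ball of radius $s$ about $x$ is open. Its boundary lies in the image of the sphere, which is at distance at least $(1-\varepsilon)s$ from $gx$. Hence
$$gx+(1-\varepsilon)sB\subset g(C)\subset K+sB.$$
Comparing support functions gives $g(K)\subset K+\varepsilon sB$, which also holds when $s=0$. The second assertion follows. □

**Lemma 2.4** *Let $n\ge2$, $0<\gamma\le\sigma\le\gamma^{1/(m+2)}<1$ and $0<\tau\le1-\gamma$. There are $U\in SO(n)$ with angles in $[0,\sigma]$ and a compact convex set $K$ with $0\in K\subset B$ such that $g=\tau U$ maps $C=K+B$ into itself and*
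$$d(g)\ge\frac1{240}\,\sigma^{\frac m{m+1}}\gamma^{\frac1{m+1}}.$$

*Proof* Put $\alpha=\frac16(\gamma/\sigma)^{1/(m+1)}$ and $T=\alpha^2/\gamma$. Then $\sigma\le6\alpha\le1$. Choose $\varphi_1,\dots,\varphi_m$ independently and uniformly in $[\sigma/2,\sigma]$, and set
$$N(t)=\Big(\frac1m\sum_{j=1}^m\operatorname{dist}(t\varphi_j,2\pi\mathbb Z)^2\Big)^{1/2}.$$
The function $N$ is $\sigma$-Lipschitz continuous, and $N\ge\alpha$ on $[2\alpha/\sigma,\pi/\sigma]$.

For $t\ge\pi/\sigma$, the variable $t\varphi_j$ is uniform on an interval of length at least $\pi/2$. Its density modulo $2\pi$ is therefore at most $2/\pi$. A ball of radius $a\sqrt m$ in $\mathbb R^m$ has volume at most $(\sqrt{2\pi e}\,a)^m$. Thus
$$\mathbb P\{N(t)\le2\alpha\}\le(6\alpha)^m.$$
At most $T\sigma/\alpha$ of the points $(\pi+l\alpha)/\sigma$, $l=0,1,\dots$, lie in $[0,T]$, and
$$\frac{T\sigma}\alpha(6\alpha)^m=\frac16.$$
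We can therefore fix angles for which $N>2\alpha$ at all these points. Then $N(t)\ge\alpha$ whenever $2\alpha/\sigma\le t\le T$.

Let $U$ have these angles. Let $x_0$ be a unit vector whose component in each rotation plane has norm $m^{-1/2}$, and put
$$K=\overline{\operatorname{conv}}\{g^kx_0:k\ge0\},\qquad J=\lceil2\alpha/\sigma\rceil\le8\alpha/\sigma.$$
Then $0\in K\subset B$ and $g(C)\subset C$. For $J\le k\le T$,
$$\langle U^kx_0,x_0\rangle=\frac1m\sum_j\cos k\varphi_j\le1-\frac2{\pi^2}N(k)^2\le1-\frac{\alpha^2}5.$$
For $k>T$, we have $\tau^k\le\exp(-\alpha^2)\le1-\alpha^2/5$. Hence $\langle z,x_0\rangle\le2-\alpha^2/5$ for all $z\in g^J(C)$. Since $2x_0\in C$, it follows that $d(g^J)\ge\alpha^2/5$.

Finally, $g$ is nonexpansive, so $g^j(C)\subset g^{j+1}(C)+d(g)B$ for every $j$. Thus $d(g^J)\le Jd(g)$, which gives $d(g)\ge\alpha\sigma/40$. □

## 3 Main results

We first identify the limit of (1.3) and bound its residuals by the normal defects. We then estimate these defects and show that the estimates are sharp. The convergence argument in the first theorem is that of [6], applied to a different reference point.

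**Theorem 3.1** *Assume (H), and let $a_k,b_k\in(0,1]$ satisfy $\sum_ka_k=\infty$ and $b_k\to1$. Then (1.3) is well defined and converges strongly to a pair $(\bar x,\bar y)$ that does not depend on $(x_0,y_0)\in C\times C$. If (1.1) has a solution, that solution is $(\bar x,\bar y)$. In all cases,*
$$R_i(\bar x,\bar y)\le\nu(g_i),\qquad i=1,2.$$

*Proof* Choose $t$ with $L_1/(1-\theta_1)<t<(1-\theta_2)/L_2$. By (2.1), the mapping
$$(x,y)\mapsto\big(P_C(x-g_1x+Q_1y),\ P_C(y-g_2y+Q_2x)\big)$$
is a contraction for the norm $\max\{\|x\|,t\|y\|\}$. Let $(\bar x,\bar y)$ be its unique fixed point. Every solution of (1.1) is a fixed point. Moreover,
$$Q_1\bar y-g_1\bar x\in N_C(\bar x),\qquad Q_2\bar x-g_2\bar y\in N_C(\bar y).\tag{3.1}$$

The right-hand side of the second equation in (1.3) is a contraction in $y_k$, so $y_k$ is well defined. It satisfies
$$(1-\theta_2)\|y_k-\bar y\|\le(1-b_k)D+L_2\|x_k-\bar x\|.\tag{3.2}$$
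By (3.1), $\bar x=P_C(\bar x-a_k(g_1\bar x-Q_1\bar y))$. With $q=1-\theta_1-L_1L_2/(1-\theta_2)\in(0,1)$, we obtain, for $k\ge1$,
$$\begin{aligned}\|x_{k+1}-\bar x\|&\le\big(1-a_k(1-\theta_1)\big)\|x_k-\bar x\|+a_kL_1\|y_k-\bar y\|\\&\le(1-qa_k)\|x_k-\bar x\|+a_k(1-b_k)\frac{L_1D}{1-\theta_2}.\end{aligned}$$
A nonnegative sequence satisfying $s_{k+1}\le(1-\lambda_k)s_k+o(\lambda_k)$, with $\lambda_k\in(0,1)$ and $\sum\lambda_k=\infty$, tends to zero [6, Lemma 2.2]. Hence $x_k\to\bar x$, and (3.2) gives $y_k\to\bar y$.

If $R_1(\bar x,\bar y)>0$, let $u$ be the unit vector in the direction of $Q_1\bar y-g_1\bar x$. Since $u\in N_C(\bar x)$ and $Q_1\bar y\in C$,
$$R_1(\bar x,\bar y)=\langle Q_1\bar y-g_1\bar x,u\rangle\le\langle\bar x-g_1\bar x,u\rangle\le\nu(g_1).$$
The proof for $R_2$ is the same. □

**Theorem 3.2** *Let $g:C\to C$ be of type $(\varepsilon,\theta)$.*

(1) *In every real Hilbert space,*
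$$\nu(g)\le\sup_{x\in C}\|x-gx\|\le D\min\{\theta,\sqrt{2e\varepsilon}\}\le3D\omega.$$

(2) *If $H=\mathbb R^n$ with $n\ge2$, then $\nu(g)\le48D\theta^{1-1/n}\varepsilon^{1/n}$.*

*Proof* (1) Fix $x\in C$, and put $z_j=g^jx$ and $v_j=z_{j+1}-z_j$. For each $j$, boundedness of the orbit gives
$$\frac1M\sum_{l=1}^Mv_{j+l}\to0\qquad(M\to\infty).\tag{3.3}$$
Since $\|v_0-v_l\|\le\theta D$ by (2.1), it follows that $\|v_0\|\le\theta D$.

For the other bound, we may assume that $\varepsilon<1/2$. The first inequality in (2.1) yields
$$\|z_{j+1}-z_{j+l+1}\|^2\ge(1-2\varepsilon)\|z_j-z_{j+l}\|^2+\|v_j-v_{j+l}\|^2.$$
Iterate this for $j=0,\dots,N-1$ and average over $l$. Convexity of the squared norm and (3.3) give
$$D^2\ge\sum_{j=0}^{N-1}(1-2\varepsilon)^{N-1-j}\|v_j\|^2\ge N(1-2\varepsilon)^{N-1}\|v_0\|^2,$$
where we used $\|v_j\|\ge(1-\varepsilon)^j\|v_0\|$.

If $\varepsilon=0$, letting $N\to\infty$ gives $v_0=0$. Otherwise, take $N=\lfloor1/(2\varepsilon)\rfloor$. On $[1/(N+1),1/N]$, the function $Nt(1-t)^{N-1}$ is increasing and is at least $(N/(N+1))^N\ge1/e$. Putting $t=2\varepsilon$ gives $\|v_0\|^2\le2e\varepsilon D^2$.

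(2) Rescale so that $D=1$. Put $P=P_C$ and $F=(g-I)\circ P$. Both mappings are Lipschitz continuous on $\mathbb R^n$. Since $P$ is the gradient of a convex function and is nonexpansive, its derivative $P'$ is almost everywhere symmetric with eigenvalues in $[0,1]$. At almost every point, (2.1) gives
$$\langle F'v,P'v\rangle\ge-\varepsilon\|P'v\|^2,\qquad \|F'v\|\le\theta\|P'v\|,\qquad\forall v\in\mathbb R^n.$$
Applying these inequalities to an orthonormal eigenbasis of $P'$ shows that $\operatorname{div}F\ge-n\varepsilon$.

Put
$$\Omega=\{y:\operatorname{dist}(y,C)<2\},\qquad \psi(y)=-\langle F(y),y-Py\rangle.$$
We have $\psi\ge0$ because $g(Py)\in C$. Let $V_n$ be the volume of the unit ball of $\mathbb R^n$. Integration by parts against $\chi(y)=\max\{4-\operatorname{dist}(y,C)^2,0\}$ gives
$$2\int_\Omega\psi=-\int\chi\operatorname{div}F\le4n3^nV_n\varepsilon.\tag{3.4}$$
By (1), $\|F\|\le\theta$. Since $I-P$ is nonexpansive, $\psi$ is $3\theta$-Lipschitz continuous on $\Omega$.

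Let $u\in N_C(x)$ be a unit vector with $a=\langle x-gx,u\rangle>0$. Then $a\le\theta$ and $\psi(x+tu)=ta$ for $t\ge0$. The cylinder of radius $a/(6\theta)$ about $\{x+tu:1\le t\le3/2\}$ lies in $\Omega$, and $\psi\ge a/2$ on it. By (3.4) and $V_n\le2V_{n-1}$,
$$a^n\le\frac{8n}3\,18^n\theta^{n-1}\varepsilon\le48^n\theta^{n-1}\varepsilon.$$
This proves (2). □

The next theorem gives the sharp dependence on the dimension. The inequality in its hypothesis (a) is automatic when $\beta\le1$.

**Theorem 3.3** *Let $H=\mathbb R^n$ with $n\ge2$, let $r>0$, and let $g:C\to C$ be of type $(\varepsilon,\theta)$. Assume one of the following:*

(a) *$C$ contains a ball of radius $rD$, and $\theta\le2\sqrt\varepsilon$;*

(b) *$C=C_0+rDB$ for some compact convex set $C_0$.*

*Then, with a constant $c(r)$ depending only on $r$,*
$$\nu(g)\le c(r)\,D\,\omega^{\frac m{m+1}}\varepsilon^{\frac1{m+1}}.$$

*Proof* By Theorem 3.2(1), we may assume that $\varepsilon>0$. Translate and rescale so that $D=1$ and the centroid of $C$ is $0$.

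In case (a), $\beta^2=1+\theta^2-2\varepsilon\le(1+\varepsilon)^2$, and we take $K=C$ and $s=0$. In case (b), we take $K=C_0+(r/2)B$ and $s=r/2$. Let $U$ and $\delta$ be given by Lemma 2.3, and set
$$\alpha=\pi(\delta/\omega)^{1/(m+1)}.$$
Since $\delta\le c^n\varepsilon$ and $n\le2(m+1)$, we have $\omega\alpha\le\pi c^2\Phi_n$. It therefore suffices to bound $\nu(g)$ by $\omega\alpha$ times a constant depending only on $r$.

If $\alpha\ge r/(4\pi)$, Theorem 3.2(1) gives $\nu(g)\le(12\pi/r)\omega\alpha$. Assume from now on that $\alpha<r/(4\pi)$. Then $\alpha<1$ and $\delta<\omega$, so
$$\|Ux-x\|\le\delta+3\omega\le4\omega,\qquad\forall x\in K.$$
Using opposite points of a ball of radius $r/2$ in $K$, we obtain $\|U-I\|\le8\omega/r$.

By (2.2), $\delta/\omega\ge\omega$. Since $m\ge1$, this implies $\omega\le\alpha^2$. Hence
$$\sigma:=\frac{4\pi\omega}r<\alpha<1,\qquad \|U-I\|\le\frac{2\sigma}\pi<1.$$
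Thus $U\in SO(n)$, and its angles have absolute value at most $\sigma$. Let $(p_k)$ be given by Lemma 2.2(1).

Take $x\in C$ and a unit vector $u\in N_C(x)$. Since $C=K+sB$, the point $z=x-su$ belongs to $K$, and $u\in N_K(z)$. By (2.5) and induction, $U^kK\subset K+2k\delta B$. Therefore all the numbers
$$A_k=\langle z-U^kz,u\rangle+2k\delta,\qquad k\ge1,$$
are nonnegative. As $\|z\|\le1$, Lemma 2.2(1) gives
$$\frac12A_1\le\sum_kp_kA_k\le5\sigma\alpha+2\delta\Big(\frac\pi\alpha\Big)^m=\Big(\frac{20\pi}r+\frac2\pi\Big)\omega\alpha.\tag{3.5}$$
Finally, (2.1) gives $\langle gx-gz,u\rangle\ge(1-\varepsilon)s$. Hence
$$\langle x-gx,u\rangle\le\langle z-gz,u\rangle+\varepsilon s\le\langle z-Uz,u\rangle+2\delta=A_1.$$
Together with (3.5), this proves the theorem. □

We now show that no other method can guarantee a smaller order, because a pair with a residual of smaller order need not exist.

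**Theorem 3.4** *Let $n\ge2$ and $0<\varepsilon\le\theta<1$. There is a problem (1.1) in $\mathbb R^n$ with the following properties:*

(1) *$C=K+B$, where $K$ is compact and convex and $0\in K\subset B$;*

(2) *$g_1$ is linear and of type $(\varepsilon,\theta)$, and $g_2=I$;*

(3) *all the hypotheses on the mappings in [6, Theorem 3.1] hold, and hence so does (H);*

(4) *$R_1(x,y)\ge\Phi_n/480\ge D\Phi_n/1920$ for every $(x,y)\in C\times C$.*

*Proof* Put
$$\beta=\sqrt{1+\theta^2-2\varepsilon}\ge1-\varepsilon,\qquad \tau=\min\{\beta,1-\varepsilon/2\}.$$

Suppose first that $\omega\ge2\varepsilon$. By (2.2), Lemma 2.4 applies with $\gamma=\varepsilon/2$ and $\sigma=\omega/2$. It gives $C$ and $g=\tau U$ with $d(g)\ge\Phi_n/480$. Moreover,
$$\tau^2-(1-\varepsilon)^2=\min\{\theta^2-\varepsilon^2,\ \varepsilon-\tfrac34\varepsilon^2\}\ge\omega^2-\varepsilon^2>\sigma^2.$$
Hence $\tau\cos\sigma>1-\varepsilon$.

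If $\omega<2\varepsilon$, take instead $C=B$, $g=\tau I$ and $\sigma=0$. Then $d(g)\ge\varepsilon/2\ge\Phi_n/4$. In this case, $\tau\cos\sigma\ge1-\varepsilon$, with equality only if $\tau=\beta$.

In both cases, we can choose $\eta>0$ such that
$$\eta(\beta^2-\tau^2)\le\tau\cos\sigma-(1-\varepsilon).$$
With $\rho=1-\varepsilon+\eta\beta^2$, this gives
$$\langle gv,v\rangle+\eta\|gv\|^2\ge(\tau\cos\sigma+\eta\tau^2)\|v\|^2\ge\rho\|v\|^2.$$
Since $g$ is also $\beta$-Lipschitz continuous, it is of type $(\varepsilon,\theta)$.

Choose $w\in C$ with $\operatorname{dist}(w,g(C))=d(g)$, and set
$$\lambda=\mu=1,\qquad T_i(x,y)=x,\qquad f_1(y)=y+w,\qquad f_2=g_2=I,\qquad g_1=g.$$
Then $Q_1\equiv w$, which proves (4).

Every translation is relaxed $(1,2)$-cocoercive and $b$-Lipschitz continuous for each $b\ge1$. The associated constant in [6] is $\sqrt{3(b^2-1)}$, which takes every nonnegative value. We may thus choose the constants so that $\theta_2=0$, $L_2=1$ and $0<L_1<1-\theta$. Conditions (4)–(6) of [6, Theorem 3.1] then hold. □

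Combining the preceding theorems gives the worst residual in three settings.

**Corollary 3.1** *Fix $0<\varepsilon\le\theta<1$. Consider problems satisfying (H) in which $g_1$ is of type $(\varepsilon,\theta)$. The supremum of $R_1(\bar x,\bar y)/D$ and the supremum of $\inf_{C\times C}R_1/D$ both have the following order:*

(1) *$\omega$, over all bounded closed convex sets in an infinite-dimensional Hilbert space;*

(2) *$\Phi_n$, over the sets in $\mathbb R^n$, $n\ge2$, allowed by Theorem 3.3 with a fixed $r\le1/4$;*

(3) *$\sqrt{\theta\varepsilon}$, over all compact convex sets in $\mathbb R^2$, provided that $\theta\le2\sqrt\varepsilon$.*

*The implied constants are absolute in (1) and (3), and depend only on $r$ in (2).*

*Proof* The upper bounds follow from Theorems 3.1–3.3. The sets in Theorem 3.4 satisfy hypothesis (b) of Theorem 3.3 for every $r\le1/4$. That theorem therefore gives the lower bounds in (2) and (3). For (1), embed its example in $H$, choosing $n$ with $m+1\ge\log_2(\omega/\varepsilon)$. Then $\Phi_n\ge\omega/2$. □

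Without monotonicity, the same lemmas give a sharp quantitative form of the surjectivity theorem of Freudenthal and Hurewicz.

**Corollary 3.2** *Let $C\subset\mathbb R^n$, $n\ge2$, and $0<\varepsilon<1$. Let $g:C\to C$ be continuous and satisfy (2.4). Assume that either $C$ contains a ball of radius $rD$ and $g$ is $(1+\varepsilon)$-Lipschitz continuous, or $C=C_0+rDB$ for a compact convex set $C_0$. Then*
$$d(g)\le c(r)\,D\,\varepsilon^{2/(m+2)}.$$
*For all such $n$ and $\varepsilon$, there is an example satisfying both alternatives with $r=1/4$ and $d(g)\ge D\varepsilon^{2/(m+2)}/960$.*

*Proof* Normalize $C$ and choose $K,s,U,\delta$ as in the proof of Theorem 3.3. Put $\alpha=\pi\delta^{1/(m+2)}$. Since $\delta\le c^n\varepsilon$, it suffices to show that $d(g)\le3\alpha^2$. This is clear if $\alpha>1$.

Otherwise, apply Lemma 2.2(2). The set $UK$ is convex, and $U^kK\subset UK+2(k-1)\delta B$. Hence every $z\in K$ satisfies
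$$\operatorname{dist}(z,UK)\le2\alpha^2+4\delta(\pi/\alpha)^m=(2+4/\pi^2)\alpha^2.$$
By (2.5) and $\varepsilon\le\delta\le\alpha^2/\pi^2$,
$$d(g)\le(2+4/\pi^2)\alpha^2+\delta+\varepsilon s\le3\alpha^2.$$
For the example, use Lemma 2.4 with $\gamma=\varepsilon$, $\sigma=\varepsilon^{1/(m+2)}$ and $\tau=1-\varepsilon$. □

**Remark 3.1** Boundedness of $C$ is necessary for any residual bound in terms of $\varepsilon$ and $\theta$. On $C=[0,\infty)$, the translation $g(x)=x+t$, $t>0$, has $\varepsilon=\theta=0$ and $d(g)=t$.

Two cases are not settled here. For $n\ge3$, we do not know whether the constant in Theorem 3.3(a) can be made independent of $r$. When $\theta$ is much larger than $\sqrt\varepsilon$, we do not know whether hypothesis (b) can be weakened to the existence of one inscribed ball. Theorem 3.2 applies in both cases.

## References

1. Verma, RU: Projection methods, algorithms, and a new system of nonlinear variational inequalities. Comput. Math. Appl. **41**, 1025-1031 (2001)
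2. Verma, RU: Generalized system for relaxed cocoercive variational inequalities and its projection methods. J. Optim. Theory Appl. **121**, 203-210 (2004)
3. Chang, SS, Lee, JHW, Chan, CK: Generalized system for relaxed cocoercive variational inequalities in Hilbert spaces. Appl. Math. Lett. **20**, 329-334 (2007)
4. Huang, Z, Noor, MA: An explicit projection method for a system of nonlinear variational inequalities with different $(\gamma,r)$-cocoercive mappings. Appl. Math. Comput. **190**, 356-361 (2007)
5. Noor, MA, Noor, KI: Projection algorithms for solving a system of general variational inequalities. Nonlinear Anal. **70**, 2700-2706 (2009)
6. Ke, Y, Ma, C: The convergence analysis of the projection methods for a system of generalized relaxed cocoercive variational inequalities in Hilbert spaces. Fixed Point Theory Appl. **2013**, 189 (2013)
7. Benhadid, A: New results on projection algorithms for solving systems of general variational inequalities. Appl. Math. (Warsaw), online first
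8. Freudenthal, H, Hurewicz, W: Dehnungen, Verkürzungen, Isometrien. Fundam. Math. **26**, 120-122 (1936)
9. Kadets, V, Zavarzina, O: Plastic pairs of metric spaces. J. Math. Anal. Appl. **529** (2024)
10. John, F: Rotation and strain. Commun. Pure Appl. Math. **14**, 391-413 (1961)
11. Alestalo, P, Trotsenko, DA, Väisälä, J: Isometric approximation. Isr. J. Math. **125**, 61-82 (2001)
12. Csikós, B: On the volume of the union of balls. Discrete Comput. Geom. **20**, 449-461 (1998)
13. Dmitriev, N, Dynkin, E: On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat. **10**, 167-184 (1946)
14. Kac, M: On the notion of recurrence in discrete stochastic processes. Bull. Am. Math. Soc. **53**, 1002-1010 (1947)
15. Petersen, K: Ergodic Theory. Cambridge University Press, Cambridge (1983)
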